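\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{The Best Guaranteed Performance Improvement in Retrofit Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retrofit controllers keep a network stable when its interconnection is unknown, but they can worsen its performance.
This paper determines how much improvement can be guaranteed.
The subsystems are stable, linear, and discrete-time, with noisy sensors, penalized inputs, and rank conditions on the unit circle.
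The interconnection is any causal map, possibly nonlinear and time-varying, under which the preexisting network is incrementally stable.
Local $\mathcal H_\infty$ problems over input-rectifying and output-rectifying controllers define two numbers $\alpha,\beta\le1$.
For every $\eps>0$, independently designed retrofit controllers turn any preexisting $\ell_2$ gain $\gamma$ into a gain of at most $(\alpha\beta+\eps)\gamma+c$, where $c$ depends only on bounds on the individual subsystems.
Conversely, for every $\gamma$ above the smallest possible level, some network of preexisting gain at most $\gamma$ cannot be brought below $\alpha\beta\gamma-c$ by any deterministic causal controller, even a centralized one designed from the complete model.
Under two dimension conditions, $\alpha=1$ and linear time-invariant networks already force the factor $\beta$ as $\gamma\to\infty$.
We also compute the exact optimal guarantee when $\gamma$ is announced to the designers, and we give sensor and actuator counts that are necessary, or generically sufficient, for a factor below one.
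\end{abstract}

\begin{IEEEkeywords}
Distributed design, $\mathcal H_\infty$ control, network systems, performance limitation, retrofit control.
\end{IEEEkeywords}

\section{Introduction}

This paper asks what \emph{distributed design} can promise about the performance of a large-scale network.
In distributed design~\cite{LD}, each subcontroller is chosen by its own designer, who has a model of only a part of the network.

\emph{Retrofit control}~\cite{I18,I21,I19} settles the question of stability in this setting.
A retrofit controller is a local add-on controller that preserves stability in every initially stable network.
These are exactly the locally stabilizing controllers that leave the transfer matrix between the interaction signals unchanged~\cite{I21}.
Output-rectifying controllers achieve this by ignoring the inflowing interaction, and input-rectifying controllers by leaving the outflowing interaction untouched.
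Sasahara, Ishizaki, and Imura~\cite{SII} described the structure of output-rectifying controllers when the inflow is not measured.
In their experiment, the benefit of such a controller shrinks as the dimension of the inflow grows.

Controllers are added in order to improve performance, and here the theory is incomplete.
The bounds in~\cite{I21,I19} contain the unknown environment and do not compare the controlled network with the uncontrolled one.
The environment-dependent term is identified as a bottleneck in~\cite{I19}.
In fact, a locally optimal retrofit controller can increase the gain of the network by an arbitrarily large factor (Sec.~\ref{sec:ex}).
Recent plug-and-play methods~\cite{SMF} likewise certify stability and seek performance by training.
The competitive analysis of~\cite{LD} does bound performance, but for scalar subsystems that each have their own input.
To our knowledge, it has remained open when retrofit control can guarantee an improvement, how large the improvement can be, and whether another method could guarantee more.

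We answer these questions for the $\ell_2$ gain.
The subsystems are stable discrete-time linear systems of the form~\eqref{eq:sys} with the rank conditions of Assumption~\ref{as:1}.
The interconnection is unstructured and may be nonlinear and time-varying, and all controllers are deterministic.
\begin{enumerate}
\item Up to an additive constant, the best guaranteed improvement factor is the product $\alpha\beta$ of an input-rectifying and an output-rectifying optimum. Retrofit controllers approach it with no information about the network. In the worst case, a centralized nonlinear controller with the complete model does no better (Theorem~\ref{th:main}).
\item Suppose that the network has at least as many inflow as outflow channels, and that one subsystem has fewer redundant actuators than inflow channels. Then the factor is the output-rectifying optimum $\beta$, and it is asymptotically sharp among linear time-invariant (LTI) networks (Theorem~\ref{th:lti}).
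\item If a bound on the preexisting gain is announced, the optimal guarantee is given exactly by local $\mathcal H_\infty$ problems that share one scalar (Theorem~\ref{th:exact}).
\item If the inflow reaches the sensors with full rank, then $\beta<1$ requires as many sensors as inflow and outflow channels together, and as many actuators as outflow channels. One more of each suffices for generic subsystems of large enough order whose states are all disturbed and penalized (Theorem~\ref{th:count}).
\end{enumerate}

Several tools are classical.
That nonlinear control does not help in the standard $\mathcal H_\infty$ problem is due to~\cite{KP}.
The exactness of constant scalings for time-varying uncertainty goes back to~\cite{MT,Sh}, and to~\cite{SP} for nonlinear controllers.
We prove the version needed here by combining Blackwell's approachability argument~\cite{Bl} with causal interpolation~\cite{PK}.
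Spectral factors are used to turn a ratio into an $\mathcal H_\infty$ norm as in competitive control~\cite{GH}.
Theorem~\ref{th:exact} uses $J$-spectral factorization as in~\cite{GGLD} and the homotopy argument of~\cite{MR}.

Sec.~\ref{sec:rev} recalls the framework and states the problem.
Sec.~\ref{sec:main} proves the results, Sec.~\ref{sec:ex} solves an example in closed form, and Sec.~\ref{sec:con} concludes.

{\it Notation:}
The frequency variable is $\zeta$, and $\T$ is the unit circle.
$\RH$ is the set of real rational matrices with no pole in $|\zeta|\ge1$ or at infinity.
A matrix $F\in\RH$ is unimodular if $F^{-1}\in\RH$, inner if $F^*F=I$, and co-inner if $FF^*=I$.
A one-sided inverse in $\RH$ is written $F^\dagger$.
A rational matrix without poles on $\T$ acts on $\ell_2=\ell_2(\mathbb Z)$, with norm $\|F\|$ and adjoint $F^*$.
For a nonlinear map, $\|F\|:=\sup_{x\neq0}\|F(x)\|/\|x\|$.
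We put $\|x\|_t^2:=\sum_{s\le t}|x(s)|^2$.
The projection $P_-$ keeps the samples $t\le0$, and $P_+:=I-P_-$.

\section{Brief Review of Retrofit Control}
\label{sec:rev}

\subsection{Framework: Subsystems and Unknown Interconnection}

For $i=1,\dots,N$, the $i$th subsystem is
\begin{equation}\label{eq:sys}
G^i:\left\{\begin{aligned}
&x_i(t+1)=A_ix_i+L_iv_i+B_iu_i+E_i\delta_i,\\
&w_i=\Gamma_ix_i,\qquad y_i=C_ix_i+\nu_i,\\
&z_i=\col(S_ix_i,u_i).
\end{aligned}\right.
\end{equation}
The inflow $v_i$, the outflow $w_i$, the measurement $y_i$, and the control input $u_i$ have positive dimensions $m_i,l_i,p_i,q_i$, and the state has dimension $n_i$.
The disturbance is $d_i:=\col(\delta_i,\nu_i)$, and $z_i$ is the evaluation output.
Symbols without the index $i$ denote stacked signals and block-diagonal matrices.
For example, $G_{wv}=\diag(G^i_{wv})$ is the transfer matrix from $v$ to $w$.
The following assumption is in force throughout.

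\begin{assump}\label{as:1}
Each $A_i$ is Schur stable.
On $\T$, the matrix $G^i_{zv}$ has full column rank, $G^i_{wd}$ has full row rank, and $G^i_{yv}$ and $G^i_{wu}$ have constant rank.
\end{assump}

No minimum-phase condition is imposed.

The interconnection is a causal map $v=\mathcal L(w)$ with $\mathcal L(0)=0$, defined on sequences that vanish before some time.
Put
\[
e:=w-G_{wv}v=G_{wd}d+G_{wu}u.
\]
This is the part of the outflow that originates in the subsystems.
Since $G_{wv}$ is strictly causal, the equation $v=\mathcal L(G_{wv}v+e)$ defines a causal map $v=X(e)$.
Every causal $X$ with $X(0)=0$ comes from exactly one $\mathcal L$, so we identify the two.

\begin{defin}
The interconnection is \emph{admissible} if $X$ is Lipschitz in the $\ell_2$ norm.
It then extends to $\ell_2$, and the \emph{preexisting gain} is
\[
J_0(X):=\|G_{zd}+G_{zv}XG_{wd}\|.
\]
\end{defin}

For rational $\mathcal L$, admissibility means $X\in\RH$, which is the internal stability assumed in~\cite{I21,SII}.

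A \emph{controller} is any deterministic causal map $u=K(y)$ started at $t=0$ with the network at rest.
It may be centralized, nonlinear, and time-varying.
We write $J(K,X)$ for the least $\mu$ such that $\|z\|\le\mu\|d\|$ for all $d\in\ell_2$ supported on $t\ge0$, and $J(K,X)=\infty$ if there is none.

\subsection{Retrofit Controllers}

An LTI controller that stabilizes $G_{yu}$ has the form $K=(I+QG_{yu})^{-1}Q$ with $Q\in\RH$.
A decentralized controller of this form consists of \emph{retrofit controllers} if
\begin{equation}\label{eq:retro}
G_{wu}QG_{yv}=0.
\end{equation}
By~\cite[Thm.~1]{I21}, a subcontroller satisfies this constraint if and only if it preserves stability for every initially stabilizing LTI environment.
It is \emph{output-rectifying} if $QG_{yv}=0$ and \emph{input-rectifying} if $G_{wu}Q=0$.

Write $M_{wd}(Q):=G_{wd}+G_{wu}QG_{yd}$, and define $M_{zv}(Q)$ and $M_{zd}(Q)$ in the same way.
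Under~\eqref{eq:retro}, the network is the cascade
\begin{equation}\label{eq:casc}
e=M_{wd}d,\qquad z=M_{zd}d+M_{zv}X(e),
\end{equation}
which is stable for every admissible $X$.

\subsection{Facts from $\mathcal H_\infty$ Theory}

We use three published results.
Those stated in continuous time carry over by the bilinear transformation.

\begin{prop}\label{pr:facts}
(a) \cite{Fr,ZDG}
If $F\in\RH$ has constant rank on $\T$, then $F=F_{\rm i}F_{\rm o}$ with $F_{\rm i}$ inner and $F_{\rm o}$ right-invertible in $\RH$.
Every inner matrix can be completed to a square inner matrix.
The transposed statements also hold.

(b) \cite{FF}
Let $T_1,T_2,T_3\in\RH$, with $T_2$ and $T_3$ of constant rank on $\T$.
Then
\[
\inf_{Q\in\RH}\|T_1+T_2QT_3\|=\sup\,\langle\psi,T_1\xi\rangle,
\]
where $\xi,\psi\in\ell_2$ range over the unit vectors with $P_-T_3\xi=0$ and $P_+T_2^*\psi=0$.

(c) \cite{Se}
Let $\Pi$ be a real rational $2\times2$ block matrix that is bounded and Hermitian on $\T$, with $\Pi_{11}\succ0$ and $\Pi_{22}\prec0$ there.
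Then $\Pi=\Theta^*\diag(I,-I)\Theta$, with the same block sizes, for a unimodular $\Theta$.
\end{prop}

If the data in (b) are block diagonal, the infimum is the largest of the infima for the blocks, and block-diagonal parameters approach it.
Indeed, the $i$th diagonal block of $T_1+T_2QT_3$ involves only the $i$th diagonal block of $Q$.

\subsection{Objective of This Paper}

Let $\gamma_*:=\inf_{X\in\RH}J_0(X)$.
By Proposition~\ref{pr:facts}(b) and causality, no admissible $X$ has $J_0(X)<\gamma_*$.
For $\gamma>\gamma_*$, define
\begin{align*}
\Phi(\gamma)&:=\inf_K\ \sup_{J_0(X)\le\gamma}J(K,X),\\
\Psi(\gamma)&:=\sup_{J_0(X)\le\gamma}\ \inf_K J(K,X).
\end{align*}
The first is the best guarantee of a central designer who knows the subsystems and $\gamma$.
The second is the best guarantee of one who also knows the interconnection.
Clearly $\Psi(\gamma)\le\Phi(\gamma)\le\gamma$.
We wish to determine both and to compare them with what independent designers can guarantee.

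\section{Guaranteed Improvement and Its Limits}
\label{sec:main}

\subsection{Basic Idea: Normalized Interaction Signals}

By Proposition~\ref{pr:facts}(a), applied to each subsystem,
\[
G_{zv}=UV,\qquad G_{wd}=WH,
\]
where $U$ is inner, $H$ is co-inner, and $V,W$ are unimodular.
Thus $\|G_{zv}XG_{wd}\|=\|VXW\|$, and
\begin{equation}\label{eq:J0}
\bigl|\,J_0(X)-\|VXW\|\,\bigr|\le g:=\|G_{zd}\|.
\end{equation}
The preexisting gain therefore measures the unknown interconnection, in weights that each designer can compute.
In view of~\eqref{eq:casc}, the designers should reduce $M_{wd}$ relative to $W$ and $M_{zv}$ relative to $V$.

\begin{defin}
With $Q$ ranging over $\RH$, let
\begin{align*}
\alpha_i&:=\inf\{\|M^i_{zv}(Q)V_i^{-1}\|:\ G^i_{wu}Q=0\},\\
\beta_i&:=\inf\{\|W_i^{-1}M^i_{wd}(Q)\|:\ QG^i_{yv}=0\},
\end{align*}
and put $\alpha:=\max_i\alpha_i$ and $\beta:=\max_i\beta_i$.
\end{defin}

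The choice $Q=0$ gives $\alpha,\beta\le1$.
The constraints are removed by projectors that play the role of the rectifier in~\cite{SII}.

\begin{lem}\label{lem:R}
There are block-diagonal $R,\tilde R\in\RH$ and block-diagonal rational $Y,\tilde Y$ without poles on $\T$ such that
\[
\begin{aligned}
RG_{yv}&=0,& I-R&=G_{yv}Y,\\
G_{wu}\tilde R&=0,& I-\tilde R&=\tilde YG_{wu}.
\end{aligned}
\]
\end{lem}
\begin{proof}
Factor $G_{wu}=F_{\rm i}F_{\rm o}$ blockwise.
Take $\tilde R=I-F_{\rm o}^\dagger F_{\rm o}$ and $\tilde Y=F_{\rm o}^\dagger F_{\rm i}^*$.
The construction of $R$ and $Y$ is the transpose.
\end{proof}

It follows that $Q$ is output-rectifying if and only if $Q=QR$, and input-rectifying if and only if $Q=\tilde RQ$.
Hence $\alpha_i$ and $\beta_i$ are values of ordinary model matching problems.
On $\T$, the ranks of $R_i$ and $\tilde R_i$ are $p_i-\rank G^i_{yv}$ and $q_i-\rank G^i_{wu}$.

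We call a number a \emph{local constant} if it depends only on a common bound for the norms of $G^i,V_i^{\pm1},W_i^{\pm1},Y_i,\tilde Y_i$.
In particular, it does not depend on $N$, $X$, $\gamma$, or $\eps$.

\begin{lem}\label{lem:up}
There is a local constant $c$ with the following property.
For every $\eps>0$, there are retrofit controllers, the $i$th determined by $G^i$ and $\eps$, such that
\begin{equation}\label{eq:up}
J(K,X)\le(\alpha\beta+\eps)J_0(X)+c
\end{equation}
for every admissible $X$.
\end{lem}
\begin{proof}
The $i$th designer chooses the $i$th blocks of $Q_1,Q_2\in\RH$ so that $Q_1R$ and $\tilde RQ_2$ give values at most $\min\{1,\beta_i+\eps/2\}$ and $\min\{1,\alpha_i+\eps/2\}$, respectively.
Set
\begin{equation}\label{eq:Q}
Q=(I-\tilde R)Q_1R+\tilde RQ_2(I-R).
\end{equation}
Then $G_{wu}Q=G_{wu}Q_1R$ and $QG_{yv}=\tilde RQ_2G_{yv}$.
Hence~\eqref{eq:retro} holds, $M_{wd}(Q)=M_{wd}(Q_1R)$, and $M_{zv}(Q)=M_{zv}(\tilde RQ_2)$.
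Therefore
\[
\|M_{zv}V^{-1}\|\,\|W^{-1}M_{wd}\|\le\min\{1,\alpha\beta+\eps\}.
\]
By~\eqref{eq:casc} and~\eqref{eq:J0}, inequality~\eqref{eq:up} holds with $\|M_{zd}\|+g$ in place of $c$.

It remains to bound $Q$.
The matrix $G_{wu}Q$ is the $\nu$-block of $M_{wd}$, and $QG_{yv}$ is the $u$-block of $M_{zv}$.
Their norms are thus at most $\|W\|$ and $\|V\|$.
Since $Q=\tilde YG_{wu}Q+QG_{yv}Y$, both $\|Q\|$ and $\|M_{zd}\|$ are bounded by local constants.
\end{proof}

\subsection{Construction of Worst-Case Interconnections}

For the converse, we change the interaction variables to
\[
\col(a,b)=\Theta\col(v,e),\qquad\dim a=\dim v.
\]
We call $\Theta$ a \emph{port filter} if it acts on each subsystem separately, $\Theta$ and $\Theta_{11}$ are unimodular, and $\Omega:=\Theta_{21}\Theta_{11}^{-1}$ has norm less than one.
Then $\Sigma:=\Theta_{22}-\Omega\Theta_{12}$ is unimodular, and
\begin{equation}\label{eq:port}
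v=\Theta_{11}^{-1}(a-\Theta_{12}e),\qquad b=\Omega a+\Sigma e.
\end{equation}
Let $\mathcal X_\Theta$ be the set of admissible $X$ such that $v=X(e)$ gives $\|a\|\le\|b\|$ for all $e\in\ell_2$.

Substituting~\eqref{eq:port} into the subsystems gives a stable block-diagonal plant $\hat G$.
Its inputs are $\xi:=\col(a,d)$ and $u$, and its outputs are $o:=\col(b,z)$ and $y$.
The block $\hat G_{yu}$ is strictly causal.
The noise $\nu$ enters $y$, and $u$ enters $z$, through identity blocks.
Put $\hat M(Q):=\hat G_{o\xi}+\hat G_{ou}Q\hat G_{y\xi}$.
For $\lambda,\mu>0$, define $D_o:=\diag(\lambda I,I)$, $D_\xi:=\diag(\lambda I,\mu I)$, and
\begin{equation}\label{eq:sigma}
\sigma(\lambda,\mu):=\inf_{Q\in\RH}\|D_o\hat M(Q)D_\xi^{-1}\|.
\end{equation}
This is the maximum of the corresponding local values $\sigma_i(\lambda,\mu)$.

We first treat $a$ as a free input.

\begin{lem}\label{lem:play}
Suppose that $\sigma(\lambda,\mu)>1$ for all $\lambda>0$, and let $t_0\ge0$.
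There are finitely many inputs $(a^j,d^j)$, supported on a finite interval $(t_0,T]$, with the following property.
For every controller $K$, one of them, applied to the loop of $\hat G$ and $K$, yields
\begin{align}
\|z\|_T^2&\ge\mu^2\|d\|^2+1,\label{eq:win}\\
\|b\|_{t-1}^2&\ge\|a\|_t^2+2\quad\text{whenever }\|a\|_t>0.\label{eq:budget}
\end{align}
\end{lem}
\begin{proof}
\emph{Step 1: two indistinguishable inputs.}
Let $\xi$ and $\psi$ be supported on a window $[-k,k]$, and let $\tau\ge-k-1$.
Suppose that $\hat G_{y\xi}\xi$ vanishes for $t\le\tau$ and that $\hat G_{ou}^*\psi$ vanishes for $t>\tau$.
Shift the window so that it follows an arbitrary history of the loop, and apply $+\xi$ or $-\xi$.
By induction on time, both runs have the same $y$ and $u$ up to the shifted time $\tau$.
Hence $\langle\psi,o^+-o^-\rangle=2\langle\psi,\hat G_{o\xi}\xi\rangle$, and one of the signs gives
\begin{equation}\label{eq:two}
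|\langle\psi,o\rangle|\ge\langle\psi,\hat G_{o\xi}\xi\rangle.
\end{equation}

\emph{Step 2: a test for each weight.}
With norms taken over the window, put
\[
f_1:=\|b\|^2-\|a\|^2,\qquad f_2:=\|z\|^2-\mu^2\|d\|^2.
\]
We claim that each $\theta\in[0,1]$ admits a finitely supported input $\xi$, called a test, and $\eps_\theta>0$ such that
\begin{equation}\label{eq:test}
\theta f_1+(1-\theta)f_2\ge\eps_\theta
\end{equation}
for one of the two signs, whatever the controller and the history.

For $0<\theta<1$, let $\lambda^2=\theta/(1-\theta)$.
The left side of~\eqref{eq:test} is then $(1-\theta)(\|D_oo\|^2-\|D_\xi\xi\|^2)$.
The identity blocks give $\hat G_{ou}$ and $\hat G_{y\xi}$ full rank.
Proposition~\ref{pr:facts}(b) thus provides $\xi,\psi\in\ell_2$ that satisfy the vanishing conditions of Step 1 with $\tau=0$, and
\[
\langle\psi,\hat G_{o\xi}\xi\rangle>\|D_o^{-1}\psi\|\,\|D_\xi\xi\|.
\]
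Truncate both to $[-k,k]$.
The residuals $P_-\hat G_{y\xi}\xi$ and $P_+\hat G_{ou}^*\psi$ are now supported on the window and tend to zero as $k\to\infty$.
Subtract them from the $\nu$-component of $\xi$ and the $u$-component of $\psi$.
This restores the vanishing conditions and, for large $k$, keeps the strict inequality.
Now~\eqref{eq:two} gives~\eqref{eq:test}.

For $\theta=1$, take $\tau=k$ and $a=0$.
Choose $\delta$ so that $\hat G_{bd}d=\Sigma G_{wd}d$ is nonzero on the window, and choose $\nu$ to cancel $\hat G_{y\xi}\xi$ there.
Let the $b$-component of $\psi$ be this response on the window, and let its $z$-component be zero.
Then~\eqref{eq:two} bounds $\|b\|$ below by a positive number, which can be made arbitrarily large by scaling the test.

For $\theta=0$, take $\tau=-k-1$ and $d=0$.
Choose $a$ so that $\hat G_{za}a=G_{zv}\Theta_{11}^{-1}a$ is nonzero on the window.
This response has no $u$-component.
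Let the $Sx$-component of $\psi$ agree with it on the window, let the $b$-component be zero, and choose the $u$-component to cancel $\hat G_{ou}^*\psi$ on the window.
Then~\eqref{eq:two} bounds $\|z\|$ below.

\emph{Step 3: finitely many tests.}
For a fixed test, $f_1$ and $f_2$ are bounded below.
Hence~\eqref{eq:test} remains true for $\bar f_j:=\min\{f_j,h_\theta\}$ if $h_\theta$ is large.
The $\bar f_j$ are bounded, so the same test achieves $\eps_\theta/2$ for all weights near $\theta$.
By compactness, there are finitely many tests and constants $0<\eps\le h$ such that, for each $\theta$, some test and sign give
\[
\theta\bar f_1+(1-\theta)\bar f_2\ge\eps,\qquad|\bar f_j|\le h,\qquad\|a\|^2\le h.
\]

\emph{Step 4: concatenation.}
Let $\eta:=\eps/(2h^2)$.
After time $t_0$, first apply the test for $\theta=1$, scaled so that $\|b\|^2\ge h+2+\eta^{-1}\log2$.
It has $a=0$.
Then apply further tests on consecutive windows.
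Let $F_j(k)$ be the sum of $\bar f_j$ over the first $k$ of these, and put
\[
Z_k:=\exp(-\eta F_1(k))+\exp(-\eta F_2(k)).
\]
On the next window, use the weight $\theta=\exp(-\eta F_1(k))/Z_k$.
Since $\exp(-s)\le1-s+s^2$ for $|s|\le1$,
\[
Z_{k+1}\le(1-\eta\eps+\eta^2h^2)Z_k=(1-\eta\eps/2)Z_k.
\]
As $Z_0=2$, both sums satisfy $F_j(k)\ge k\eps/2-\eta^{-1}\log2$.

At the end of every window, therefore, the accumulated energy of $b$ exceeds that of $a$ by at least $h+2$.
The next window adds at most $h$ to the energy of $a$, which proves~\eqref{eq:budget}.
The bound on $F_2$ gives~\eqref{eq:win} after a number of windows that does not depend on $K$.
Set the input to zero from then on.
Only finitely many inputs can arise in this way.
\end{proof}

The next lemma lets an interconnection produce the input $a$.
Part (i) is a statement of the type in~\cite{MT,Sh,SP}.
Part (ii) also covers controllers that know the interconnection.

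\begin{lem}\label{lem:X}
Suppose that $\sigma(\lambda,\mu)>1$ for all $\lambda>0$.
\begin{enumerate}
\item[(i)] For each $K$, some linear $X\in\mathcal X_\Theta$ has $J(K,X)>\mu$.
\item[(ii)] Some $X\in\mathcal X_\Theta$ has $J(K,X)>\mu$ for all $K$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Take the trajectory of Lemma~\ref{lem:play}, and put $\rho(t):=(\|b\|_{t-1}^2-\|a\|_t^2)^{1/2}$.
The vectors $\col(\rho(t),a(t))$ and $\col(\rho(t-1),b(t-1))$ have equal length.
So there are matrices $\Delta_t$ of norm at most one, zero for $t\le0$, with
\[
\col(\rho(t),a(t))=\Delta_t\col(\rho(t-1),b(t-1)).
\]
Read as a system with state $\rho$, this recursion defines a strictly causal linear map $\Delta$ with $\|\Delta\|\le1$ and $a=\Delta b$.
Together with~\eqref{eq:port}, the formula $a=(I-\Delta\Omega)^{-1}\Delta\Sigma e$ defines a linear $X\in\mathcal X_\Theta$.
The given trajectory is that of the network with this $X$, and~\eqref{eq:win} applies.

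(ii) We let a small hidden disturbance select the index $j$.
Choose $d^{\rm s}\in\ell_2$ whose $\delta$-component is an impulse at time $0$ with $G_{wd}d^{\rm s}\ne0$, and whose $\nu$-component makes $\hat G_{yd}d^{\rm s}=0$.
Fix $t_0$ with $e_0:=(G_{wd}d^{\rm s})(t_0)\ne0$, and take the inputs of Lemma~\ref{lem:play}, numbered $j=1,2,\dots$.
For a small $\eta>0$, let $\chi$ be a bounded Lipschitz map into the sequences supported on $(t_0,T]$, with $\chi(0)=0$ and $\chi(j\eta e_0)=a^j$.
Define $X$ by~\eqref{eq:port} and
\[
\bar a:=\chi(e(t_0)),\qquad a(t):={\rm sat}\bigl(\|b\|_{t-1}^2-\|\bar a\|_t^2\bigr)\,\bar a(t),
\]
where ${\rm sat}$ is the projection onto $[0,1]$.
This is a finite causal recursion of bounded Lipschitz maps, so $X$ is admissible.
At the last $t$ with $a(t)\ne0$, we have $\|a\|\le\|\bar a\|_t\le\|b\|_{t-1}$.
Thus $X\in\mathcal X_\Theta$.

If $K(0)\ne0$, then $J(K,X)=\infty$.
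Otherwise, take the index $j$ that Lemma~\ref{lem:play} gives for $K$, and drive $\hat G$ with $(a^j,d^j+j\eta d^{\rm s})$.
The added term does not change $y$ or $u$, and it changes $b$ and $z$ by $O(\eta)$ in norm, uniformly in $K$.
The family of inputs is finite.
Hence, for $\eta$ small and independent of $K$, we still have $\|z\|>\mu\|d\|$, and~\eqref{eq:budget} holds with $1$ in place of $2$.
Since $u$ vanishes up to $t_0$, we get $e(t_0)=j\eta e_0$ and $\bar a=a^j$.
The saturation equals one whenever $a^j(t)\ne0$.
This is therefore the trajectory of the network with $X$.
\end{proof}

\subsection{Optimal Improvement Factor: General Interconnections}

We can now show that Lemma~\ref{lem:up} is sharp.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, there is a local constant $c$ for which the following hold.
\begin{enumerate}
\item[(i)] For each $\eps>0$, independently designed retrofit controllers achieve $J(K,X)\le(\alpha\beta+\eps)J_0(X)+c$ for every admissible $X$.
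\item[(ii)] For each $\gamma>\gamma_*$, there is an admissible $X$, possibly nonlinear and time-varying, such that $J_0(X)\le\gamma$ and $J(K,X)\ge\alpha\beta\gamma-c$ for every controller $K$. If $X$ may depend on $K$, it can be chosen linear.
\end{enumerate}
In particular, for all $\gamma>\gamma_*$,
\[
\alpha\beta\gamma-c\le\Psi(\gamma)\le\Phi(\gamma)\le\alpha\beta\gamma+c.
\]
\end{theorem}
\begin{proof}
Only (ii) remains.
It is trivial for $\gamma\le g$ if $c\ge g$, so let $r:=\gamma-g>0$.
Use the port filter $\Theta=\diag(V,rW^{-1})$.
By~\eqref{eq:J0}, every $X\in\mathcal X_\Theta$ has $J_0(X)\le\gamma$.
For this filter,
\[
\hat M(Q)=\begin{bmatrix}rW^{-1}G_{wu}QG_{yv}V^{-1}&rW^{-1}M_{wd}\\ M_{zv}V^{-1}&M_{zd}\end{bmatrix}.
\]
Suppose that $\sigma(\lambda,\mu)\le1$.
For each $s>1$, some block-diagonal $Q$ then satisfies
\begin{gather*}
\|G_{wu}QG_{yv}\|\le s\|W\|\|V\|/r,\\
\|W^{-1}M_{wd}(Q)\|\le\frac{s\mu}{\lambda r},\qquad\|M_{zv}(Q)V^{-1}\|\le s\lambda.
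\end{gather*}
The parameter $QR$ is output-rectifying and $\tilde RQ$ is input-rectifying.
By Lemma~\ref{lem:R},
\begin{align*}
M_{wd}(Q)-M_{wd}(QR)&=(G_{wu}QG_{yv})YG_{yd},\\
M_{zv}(Q)-M_{zv}(\tilde RQ)&=G_{zu}\tilde Y(G_{wu}QG_{yv}).
\end{align*}
Letting $s\to1$, we obtain a local constant $c_1$ with
\[
\beta\le\frac{\mu}{\lambda r}+\frac{c_1}r,\qquad\alpha\le\lambda+\frac{c_1}r.
\]
Write $(\cdot)_+$ for the positive part.
Since $\alpha,\beta\le1$,
\[
\mu\ge r(\alpha-c_1/r)_+(\beta-c_1/r)_+\ge\alpha\beta r-2c_1.
\]
Thus Lemma~\ref{lem:X} applies to $\mu=\alpha\beta r-2c_1-1$ if this number is positive.
If it is not, the claim is trivial.
This proves (ii) for any $c\ge g+2c_1+1$.
\end{proof}

When $\alpha\beta+\eps<1$, one fixed set of retrofit controllers strictly improves every network with $J_0(X)>c/(1-\alpha\beta-\eps)$.
In the worst case, communication, nonlinear control, and complete model knowledge cannot lower the factor $\alpha\beta$.

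\subsection{Optimal Improvement Factor: LTI Interconnections}

The environments in~\cite{I21,SII} are LTI.
We next show that this class already forces the same factor when actuators are scarce.
The actuator condition below holds, for example, if one $G^j_{wu}$ has full column rank.

\begin{theorem}\label{th:lti}
Let Assumption~\ref{as:1} hold.
Suppose that $\dim v\ge\dim w$ and that $q_j-\rank G^j_{wu}<m_j$ for some $j$.
Then $\alpha=1$, and
\[
\lim_{\gamma\to\infty}\ \frac1\gamma\ \sup_{X\in\RH,\ J_0(X)\le\gamma}\ \inf_KJ(K,X)=\beta.
\]
Output-rectifying controllers alone achieve~\eqref{eq:up}.
\end{theorem}
\begin{proof}
Every nonzero rational column is a scalar multiple of an inner column: clear denominators, remove common factors, and apply Proposition~\ref{pr:facts}(a).
Since $\rank\tilde R_j<m_j$, there is thus an inner column $h$ with
\begin{equation}\label{eq:h}
h^*U^*G_{zu}\tilde R=0.
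\end{equation}
Every input-rectifying $Q$ then gives $h^*U^*M_{zv}V^{-1}h=1$.
So $\alpha=1$, and the proof of Lemma~\ref{lem:up} works with $Q_2=0$.
It remains to prove the lower bound.

Fix $0<\eps<1/4$ and let $r:=\gamma-g$.
Constants in $O(\cdot)$ depend only on $G$.
Proposition~\ref{pr:facts}(b) provides unit vectors $d^\circ,\psi$ with
\begin{gather*}
P_-RG_{yd}d^\circ=0,\qquad P_+(W^{-1}G_{wu})^*\psi=0,\\
\langle\psi,Hd^\circ\rangle\ge\beta-\eps.
\end{gather*}
The inflow $v^\circ:=-YG_{yd}d^\circ$ hides $d^\circ$ up to time $0$, because $G_{yd}d^\circ+G_{yv}v^\circ=RG_{yd}d^\circ$.

\emph{The interconnection.}
Choose a finitely supported $s\ne0$ within $\eps$ of $Vv^\circ$, and let $\hat s$ be its transform.
Choose a finitely supported unit vector $\psi'$ within $\eps$ of $\psi$.
The adjoint of its transform is a scalar multiple of a co-inner row $\bar h$, so $|\langle\psi',f\rangle|\le\|\bar hf\|$ for all $f\in\ell_2$.
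Take square inner matrices $\Xi_1$ with first column $h$ and $\Xi_2$ with first row $\bar h$.
As $\dim v\ge\dim w$, the matrix $\Xi:=\Xi_1\col(I,0)\Xi_2$ is inner, and $h^*\Xi=\bar h$.

Let $\eta:=\|\hat s\|/(\eps r)$, and take $r\ge1$ so large that $\eta\le\eps$.
With $\mathbf e_1$ the first coordinate vector, define $X$ by
\[
VXW=(1-\eps)r\,\zeta^{-2D}\,\Xi+\eta^{-1}\zeta^{-D}\hat s\,\mathbf e_1^{\top}.
\]
For a large delay $D$, we have $X\in\RH$.
The second term has norm $\eps r$, so
\begin{equation}\label{eq:twoside}
(r/2)\|f\|\le\|VXWf\|\le r\|f\|,\qquad f\in\ell_2.
\end{equation}
In particular, $J_0(X)\le\gamma$.

\emph{The disturbance.}
Let $\iota$ be the impulse $\mathbf e_1$ at time $-D$.
Apply $d^\circ+\eta H^*\iota$ to the uncontrolled network.
Then $W^{-1}e=Hd^\circ+\eta\iota$.
Hence $Vv$ is the sum of $s$ and three fixed $\ell_2$ sequences, each delayed by at least $D$.
It follows that $\|P_-y\|=O(\eps)$ for large $D$.
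This remains true if the disturbance is set to zero before a sufficiently early time $-T$.
Now subtract $P_-y$ from its $\nu$-component.
We obtain $d$, supported on $t\ge-T$, such that $\|d-d^\circ\|=O(\eps)$ and the uncontrolled network has $P_-y=0$.

\emph{The estimate.}
The network is time-invariant, so we may start the controller at $-T$.
It suffices to consider $K$ with $J(K,X)\le r$.
Then $K(0)=0$, and so $P_-u=0$.
Moreover, $\|u\|\le\|z\|=O(r)$, and all signals lie in $\ell_2$.
For $f:=W^{-1}e=Hd+W^{-1}G_{wu}u$, we get
\[
\langle\psi,f\rangle=\langle\psi,Hd\rangle\ge\beta-O(\eps).
\]
From $UVv=z-G_{zd}d-G_{zu}u$ we have $\|Vv\|=O(r)$, and~\eqref{eq:twoside} gives $\|f\|=O(1)$.
Thus $G_{wu}u$ and $(I-\tilde R)u=\tilde YG_{wu}u$ have norm $O(1)$.
By~\eqref{eq:h},
\begin{align*}
\|z\|&\ge\|h^*U^*z\|\ge\|h^*Vv\|-O(1)\\
&\ge(1-\eps)r\|\bar hf\|-\eps r\|f\|-O(1)\\
&\ge(\beta-O(\eps))r-O(1).
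\end{align*}
Since $\|d\|\le1+O(\eps)$ and $X$ does not depend on $K$, letting $r\to\infty$ and then $\eps\to0$ completes the proof.
\end{proof}

The output-rectifying class was introduced because it is tractable.
Under the conditions of Theorem~\ref{th:lti}, it is also optimal: its guaranteed factor equals the worst-case factor of centralized $\mathcal H_\infty$ design with the complete model.

\subsection{Exact Guarantee for a Known Performance Level}

Suppose now that the designers are told a number $\gamma>\gamma_*$ with $J_0(X)\le\gamma$.
This information can be expressed exactly by a port filter.

\begin{lem}\label{lem:theta}
For $\gamma>\gamma_*$, there is a port filter $\Theta$, whose $i$th part depends only on $G^i$ and $\gamma$, such that $\mathcal X_\Theta=\{X:J_0(X)\le\gamma\}$.
\end{lem}
\begin{proof}
Fix a subsystem and drop its index.
Choose $X_0\in\RH$ with $\|G_{zd}+G_{zv}X_0G_{wd}\|<\gamma$.
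At each point of $\T$, let
\[
\pi(v,e):=\max_{G_{wd}d=e}\bigl(|G_{zv}v+G_{zd}d|^2-\gamma^2|d|^2\bigr).
\]
The choice of $X_0$ makes the objective strictly concave along $\ker G_{wd}$.
As $G_{wd}$ has full row rank, the optimality equations are nonsingular.
So the maximizer is linear in $(v,e)$, with real rational coefficients bounded on $\T$.

We have $\pi(v,0)>0$ for $v\ne0$ and $\pi(X_0e,e)<0$ for $e\ne0$.
Apply Proposition~\ref{pr:facts}(c) in the coordinates $(v-X_0e,e)$.
This gives a unimodular $\Theta$ with $\pi(v,e)=|a|^2-|b|^2$.
The first inequality shows that $\Theta_{11}$ is invertible on $\T$ and that $\|\Omega\|<1$.

To see that $\Theta_{11}$ is unimodular, let $f\in P_+\ell_2$ be orthogonal to the closed subspace $\Theta_{11}P_+\ell_2$.
Write $\col(f,0)=\Theta\col(v,0)+\Theta\col(X_0e,e)$ with $v,e\in P_+\ell_2$.
The last term equals $\col(f-\Theta_{11}v,-\Theta_{21}v)$, so
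\[
0\ge\|f\|^2+\|\Theta_{11}v\|^2-\|\Theta_{21}v\|^2\ge\|f\|^2.
\]
Thus $\Theta_{11}$ is bijective on $P_+\ell_2$, as required.

Now stack the subsystems.
Every trajectory of the uncontrolled network satisfies $\|z\|^2-\gamma^2\|d\|^2\le\|a\|^2-\|b\|^2$.
For each $e\in\ell_2$ and $v=X(e)$, the maximizer $d\in\ell_2$ gives equality.
The two sets therefore coincide.
\end{proof}

\begin{theorem}\label{th:exact}
Let Assumption~\ref{as:1} hold and $\gamma>\gamma_*$.
Define $\sigma_i$ with the filter of Lemma~\ref{lem:theta}, and put
\[
\mu_*:=\inf\{\mu>0:\ \max_i\sigma_i(\lambda,\mu)<1\text{ for some }\lambda>0\}.
\]
Then $\Psi(\gamma)=\Phi(\gamma)=\mu_*$.
If a block-diagonal $Q$ makes the norm in~\eqref{eq:sigma} less than one, the decentralized controller $K=(I+Q\hat G_{yu})^{-1}Q$ gives $J(K,X)\le\mu$ whenever $J_0(X)\le\gamma$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.}
Put $F:=G_{wu}Q\hat G_{ya}$ and $\mathcal A(e):=\Theta_{11}X(e)+\Theta_{12}e$.
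The closed loop is the case $\tau=1$ of
\[
e=Fa+f,\qquad a=\tau\mathcal A(e),
\]
where $f\in\ell_2$ is determined by $d$.
Since $F$ is strictly causal, these equations have a unique solution for each $f$ supported on $t\ge0$.

For $\tau\in[0,1]$, the relation $a=\tau\mathcal A(e)$ describes a convex combination of $X$ and $-\Theta_{11}^{-1}\Theta_{12}$.
Both belong to $\mathcal X_\Theta$, which is convex by Lemma~\ref{lem:theta}.
Hence every $\ell_2$ solution satisfies
\[
\|a\|\le\|b\|\le\|\Omega+\Sigma F\|\,\|a\|+\|\Sigma f\|.
\]
The matrix $\Omega+\Sigma F$ is the upper left block of $\hat M(Q)$, so its norm is less than one.
Thus $\|e\|\le c_0\|f\|$, with $c_0$ independent of $\tau$.

Suppose that, for some $\tau$, every $f\in\ell_2$ gives an $\ell_2$ solution.
By causality, $\|e\|_t\le c_0\|f\|_t$.
If $|\tau'-\tau|c_0\|F\|\|\mathcal A\|\le1/2$, the solutions for $\tau'$ then satisfy $\|e\|_t\le2c_0\|f\|_t$ and lie in $\ell_2$.
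Starting from $\tau=0$, we reach $\tau=1$ in finitely many steps.
Finally, $\|z\|^2+\lambda^2\|b\|^2\le\lambda^2\|a\|^2+\mu^2\|d\|^2$ and $\|a\|\le\|b\|$ give $J(K,X)\le\mu$.
Therefore $\Phi(\gamma)\le\mu_*$.

\emph{Necessity.}
We claim that $\sigma(\lambda,\mu)\le1$ implies $\sigma(s\lambda,s^2\mu)<1$ for every $s>1$.
Granting this, each $0<\mu<\mu_*$ satisfies the hypothesis of Lemma~\ref{lem:X}, and so $\Psi(\gamma)\ge\mu_*$.

Let $M$ be the scaled matrix in~\eqref{eq:sigma} for a parameter $Q$.
At $(s\lambda,s^2\mu)$, it becomes $D_sMD_s$ with $D_s:=\diag(I,s^{-1}I)$.
Let $M_0$ be the scaled matrix at $(s\lambda,s^2\mu)$ for $Q=0$.
Its upper left block is $\Omega$.
For unit vectors $\xi,\psi$, let $\varrho$ be the larger norm of their second block components.
Then
\begin{align*}
|\langle\psi,D_sMD_s\xi\rangle|&\le\|M\|\sqrt{1-(1-s^{-2})\varrho^2},\\
|\langle\psi,M_0\xi\rangle|&\le\|\Omega\|+2\varrho\|M_0\|.
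\end{align*}
So there is $\omega<1$, independent of $Q$, such that for every pair either the first quantity is at most $\omega\|M\|$ or the second is at most $\omega$.
The parameter $(1-\tau)Q$ therefore gives a scaled norm of at most
\[
\max\{(1-\tau)\omega\|M\|+\tau\|M_0\|,\ (1-\tau)\|M\|+\tau\omega\}.
\]
This is less than one if we take $\tau>0$ small and then $Q$ nearly optimal.
\end{proof}

The controllers in Theorem~\ref{th:exact} need not satisfy~\eqref{eq:retro}, and their guarantee covers only networks with $J_0(X)\le\gamma$.
By Theorem~\ref{th:main}, their advantage over retrofit controllers is at most a local constant.

\subsection{Required Numbers of Sensors and Actuators}

It remains to say when $\alpha\beta<1$.
We consider one subsystem and drop its index.

\begin{theorem}\label{th:count}
(i) Let Assumption~\ref{as:1} hold.
If $p<l+\rank G_{yv}$ or $q<l$, then $\beta=1$.
If $q<m+\rank G_{wu}$ or $p<m$, then $\alpha=1$.

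(ii) Let $n\ge2(m+l)$, and fix nonsingular $E$ and $S$.
If $p>m+l$ and $q>l$, then Assumption~\ref{as:1} holds and $\beta<1$ for Lebesgue almost all $(A,B,C,L,\Gamma)$ with $A$ Schur stable.
The same is true of $\alpha$ if $q>m+l$ and $p>m$.
\end{theorem}
\begin{proof}
Transposition preserves the form~\eqref{eq:sys} and exchanges $(\alpha,m,q)$ with $(\beta,l,p)$.
It thus suffices to treat $\beta$.

(i) At each point of $\T$, the matrix $W^{-1}G_{wu}QRG_{yd}$ has rank less than $l$.
On a unit row that annihilates it, $W^{-1}M_{wd}(QR)$ acts as $H$ does and preserves the norm.

(ii) We use the generic absence of zeros in tall systems (cf.~\cite{AD}) in the following form.
If $\mathcal B\in\RH$ has $k<p$ columns and is left-invertible in $\RH$, then so is $C\mathcal B$ for almost all $C$.
Indeed, the column space of $\mathcal B(\zeta)$ extends to a regular family of $k$-dimensional subspaces over the Riemann sphere.
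For each $\zeta$, the complex matrices $C$ that are not injective on this subspace have codimension $p-k+1\ge2$.
Their union over $\zeta$ is a proper algebraic set, whose real points have measure zero.

Put $\hat L:=(EE^\top)^{-1}L$.
As $n\ge2(m+l)$, for almost all $(A,L,\Gamma)$,
\begin{equation}\label{eq:gen}
[\hat L\ \ A^\top\hat L\ \ \Gamma^\top\ \ A^\top\Gamma^\top]\ \text{has full column rank}.
\end{equation}
Let $G_{xv}$ and $G_{xd}$ be the transfer matrices to the state.
Since $\RH$ is a principal ideal domain, the rational column space of $[G_{xv}\ \ G_{xd}G_{wd}^*]$ has a basis $\mathcal B$ that is left-invertible in $\RH$.
It has at most $m+l$ columns and does not depend on $C$.
Apply the fact above to $\mathcal B$, to $\zeta(\zeta I-A)^{-1}L$, and to $\zeta(\zeta I-A^\top)^{-1}\Gamma^\top$.
For almost all $B$ and $C$, the matrices $C\mathcal B$ and $\zeta G_{yv}$ are left-invertible and $\zeta G_{wu}$ is right-invertible in $\RH$.
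In particular, Assumption~\ref{as:1} holds.

Suppose that $\beta=1$ for such data.
Proposition~\ref{pr:facts}(b) gives a sequence of pairs of unit vectors $(d^\circ,\psi)$ with $P_-RG_{yd}d^\circ=0$, $P_+(W^{-1}G_{wu})^*\psi=0$, and $\langle\psi,Hd^\circ\rangle\to1$.
All limits below are $\ell_2$ limits along this sequence.
Put $f:=(W^{-1})^*\psi$ and $d:=G_{wd}^*f=H^*\psi$.
Then $d-d^\circ\to0$, and $\|f\|$ stays bounded away from zero.

Since $P_+G_{wu}^*f=0$ and $\zeta G_{wu}$ is right-invertible, $f(t)=0$ for $t\ge2$.
We have $d=\col(E^\top\phi,0)$, where $\phi\in\ell_2$ solves
\begin{equation}\label{eq:adj}
\phi(t-1)=A^\top\phi(t)+\Gamma^\top f(t)
\end{equation}
and vanishes for $t\ge1$.
Let $v:=-YG_{yd}d$ and $x:=G_{xv}v+G_{xd}d$.
Then $Cx=RG_{yd}d$, so $P_-Cx\to0$.
The causal identity $x=\mathcal B(C\mathcal B)^\dagger Cx$ gives $P_-x\to0$.

By the state equation, $\phi+\hat Lv\to0$ on $t\le-1$.
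Substitution into~\eqref{eq:adj} yields
\[
\hat Lv(t-1)-A^\top\hat Lv(t)+\Gamma^\top f(t)\to0\quad\text{on }t\le-1.
\]
By~\eqref{eq:gen}, the signals $v$, $f$, and $\phi$ tend to zero on $t\le-1$.
Finally, $\phi(-1)=A^\top\Gamma^\top f(1)+\Gamma^\top f(0)$, so $f(0)$ and $f(1)$ also tend to zero.
Thus $f\to0$, a contradiction.
\end{proof}

Suppose that $\rank G_{yv}=m$.
Nonzero output-rectifying controllers exist as soon as $p>m$, in agreement with~\cite{SII}.
Theorem~\ref{th:count} shows that $\beta<1$ needs $p\ge m+l$.
Each additional inflow channel raises this threshold by one sensor, which is consistent with the deterioration observed in~\cite{SII}.

\subsection{Summary on Guaranteed Improvement}

A factor below one can be guaranteed, up to an additive constant, if and only if $\beta_i<1$ for all $i$ or $\alpha_i<1$ for all $i$.
Algorithm~\ref{alg:1} approaches the optimal factor and requires no exchange of information among the designers.

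\begin{algorithm}[th]
\caption{Retrofit Synthesis with Guaranteed Improvement}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE one subsystem $G$ and a tolerance $\eps$
\ENSURE its subcontroller $K$ in Theorem~\ref{th:main}(i)
\STATE Compute $U,V,W,H$ and the projectors $R,\tilde R$
\STATE Minimize $\|H+W^{-1}G_{wu}Q_1RG_{yd}\|$ to within $\eps/2$
\STATE Minimize $\|U+G_{zu}\tilde RQ_2G_{yv}V^{-1}\|$ to within $\eps/2$
\STATE Replace $Q_1$ or $Q_2$ by zero if its value exceeds one
\STATE Form $Q$ by~\eqref{eq:Q} and return $K=(I+QG_{yu})^{-1}Q$
\end{algorithmic}
\end{algorithm}

\section{Numerical Example}
\label{sec:ex}

Let every subsystem be a copy of
\begin{gather*}
x_1(t+1)=v+\delta,\qquad x_2(t+1)=v,\\
x_3(t+1)=x_1+u+\vartheta\delta,\\
w=x_3,\qquad y=\varsigma^{-1}\col(x_1,x_2)+\nu,\qquad z=\col(x,u),
\end{gather*}
where $0<\vartheta<1$, $\varsigma>0$, and subscripts now label components.
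Here $m=l=q=1$ and $p=2$.
Assumption~\ref{as:1} and the conditions of Theorem~\ref{th:lti} hold.

The output-rectifying controllers are $u=-k\varsigma(y_1-y_2)$ with $k\in\RH$.
Put $s:=2\varsigma^2$ and $\chi:=1+\vartheta\zeta$.
On $\T$, we have $|\chi|=|\zeta+\vartheta|$ and
\begin{align*}
|W^{-1}M_{wd}|^2&=\frac{|\chi-k|^2+s|k|^2}{|\chi|^2}\\
&=\frac{s}{1+s}+\frac1{1+s}\left|\frac{(1+s)k-\chi}{\zeta+\vartheta}\right|^2.
\end{align*}
The last fraction belongs to $\RH$ and equals $-\vartheta$ at infinity.
Its norm is therefore at least $\vartheta$, with equality when it is constant.
This gives
\[
\beta^2=\frac{s+\vartheta^2}{1+s},\qquad k=\frac{1-\vartheta^2}{1+s}.
\]
For $\vartheta=0.8$ and $s=0.25$, the static gain $k=0.288$ guarantees the factor $\beta\approx0.844$ for every admissible interconnection and every $N$.
By Theorem~\ref{th:lti}, centralized design cannot guarantee a smaller factor, even over LTI networks.
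If either sensor is removed, then $\beta=1$ and no factor below one can be guaranteed.

For comparison, choose $k$ to minimize the local $\mathcal H_2$ norm of $M_{zd}$.
The part of the squared norm that depends on $k$ is $\|\chi-k\|_2^2+(1+2s)\|k\|_2^2$, so the minimizer is $k=1/(2+2s)=0.4$.
At $\zeta=-1$, it gives $|W^{-1}M_{wd}|=\sqrt2$.
For the LTI interconnection $X=rV^{-1}W^{-1}$, the gain of the network thus rises from $r+O(1)$ to at least $\sqrt2\,r-O(1)$.
As $\vartheta\to1$, this amplification factor tends to infinity, although stability is always preserved.

\section{Conclusion}
\label{sec:con}

For the subsystems~\eqref{eq:sys} under Assumption~\ref{as:1} and unstructured admissible interconnections, the best guaranteed improvement factor is the product of two locally computable numbers.
Retrofit controllers approach it without any information about the network, and no deterministic causal controller improves on it in the worst case.

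The worst-case interconnections constructed here are dynamic and need not be sparse or passive.
Prior knowledge of such structure may allow a smaller factor.
The optimal factor for LTI networks outside the conditions of Theorem~\ref{th:lti} is not determined here, and neither is the continuous-time case.

\end{document}
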